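\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\selfucb}{\mathrm{selfUCB}}
\newcommand{\obj}{\mathtt{obj}}

\title{A Short Regret Proof for Ranked Prioritization\\ in Combinatorial Bandit Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranger patrols must learn where poaching occurs while favoring the species most at risk. The RankedCUCB algorithm of Xu, Biswas, Fang, and Tambe treats this task as a weighted combinatorial bandit, and their main theorem gives it logarithmic regret. The usual proofs of such theorems choose a threshold beyond which an arm has been sampled enough, and then charge regret to the arms below it. We show that this step can be removed.
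(1)~We bound the regret from above and from below using the same pull counts, and finish with one application of Cauchy--Schwarz. With $N$ locations, $J$ effort levels, horizon $T$, and smallest gap $\zeta_{\min}$, the leading term is at most $24N^2J\ln T/\zeta_{\min}$.
(2)~This proves the published bound $O(J\ln T/N+NJ)$ with a constant that depends on the instance. We show that the published bound is false if its constant must be independent of $N$, and that our leading term has the right order for this algorithm.
(3)~The same argument gives a gap-free bound and applies to arbitrary linear semi-bandits.
\end{abstract}

\section{Introduction}

A protected area has more locations than its rangers can patrol, and a patrol at any one of them helps some species more than others. \citet{xu2022ranked} model this problem as a combinatorial bandit whose objective combines reward with a priority ranking over species. Their main theorem states that their algorithm, RankedCUCB, has cumulative regret
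\begin{equation}\label{eq:published}
O\!\left(\frac{J\ln T}{N}+NJ\right),
\end{equation}
where the notation suppresses the gaps between optimal and suboptimal actions.

Their proof follows \citet{chen2016combinatorial}: it fixes a sampling threshold, argues by contradiction that well-sampled arms cause no mistakes, and counts the remaining mistakes. This route loses polynomial factors in $N$. Sharp bounds for combinatorial upper confidence bound (UCB) algorithms have come from more elaborate accounting, either an infinite cascade of thresholds \citep{kveton2015tight} or \emph{reverse amortization} \citep{wang2017improving}. The latter is the simplest sharp analysis that we know of. It still uses a threshold for each arm, a piecewise function that allocates regret to pulls, and a case analysis to justify the allocation.

We obtain the sharp bound without any of these devices, by adapting the \emph{self-bounding} idea from the analysis of regularized-leader algorithms \citep{wei2018more,zimmert2019optimal,zimmert2019beating}. Our contributions are the following:
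\begin{enumerate}
\item We give a short, complete proof of logarithmic regret for RankedCUCB, with explicit constants and a separate gap for each arm (Theorem~\ref{thm:regret}). Its only outside ingredients are the Hoeffding and Cauchy--Schwarz inequalities.
\item We correct the dependence on $N$. Theorem~\ref{thm:regret} implies~\eqref{eq:published} with an instance-dependent constant. No proof can make that constant independent of $N$, even when all weights and gaps equal $1$ (Proposition~\ref{prop:false}). The worst-case coefficient of $\ln T$ has order $N^2J/\zeta_{\min}$, which is what we prove (Proposition~\ref{prop:tight}). The proof of the theorem does not use these two examples.
\item We extend the proof, in a few lines each, to gap-free regret, general action sets, and a prioritization weight that changes over time.
\end{enumerate}

\section{Problem formulation}

We use the model of \citet{xu2022ranked}. There are $N$ locations, effort levels $\psi_1,\dots,\psi_J$, and a budget $B$. An \emph{arm} $a=(i,j)$ assigns effort $\psi_j$ to location $i$. An \emph{action} $A$ is a set of $N$ arms, one per location, with total effort at most $B$. At each timestep $t\le T$ the planner takes an action $A_t$ and observes a reward from each of its arms.

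Each arm $(i,j)$ has a sequence of i.i.d.\ rewards in $[0,1]$ with unknown mean $\mu_i(\psi_j)$, and its $s$th pull reveals the $s$th term. Different arms need not be independent. Each function $\mu_i$ is nondecreasing and $L$-Lipschitz, so
\begin{equation}\label{eq:lipschitz}
\mu_i(\psi_j)\le \mu_i(\psi_k)+L\max\{0,\psi_j-\psi_k\}\qquad\text{for all }j,k.
\end{equation}

\subsection{Objective with prioritization and reward}

Groups $1,\dots,G$ are listed in decreasing priority, and a known fraction $d_{gi}$ of group $g$ lives at location $i$. Given a tradeoff parameter $\lambda\in(0,1]$, location $i$ has weight
\[
\Gamma_i=\lambda+(1-\lambda)p_i,\qquad\text{where}\quad p_i=\binom{G}{2}^{-1}\sum_{g<h}(d_{gi}-d_{hi}).
\]
Since $p_i\le1$, we have $\Gamma_i\le 1$. At a location with $\Gamma_i\le0$ the least effort is optimal. As in the original analysis, such locations are held at that effort and left out, so that $0<\Gamma_i\le1$ throughout. For $a=(i,j)$, write $\Gamma_a=\Gamma_i$ and $\rho_a=\Gamma_i\mu_i(\psi_j)$. The objective is
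\[
\obj(A)=\sum_{a\in A}\rho_a .
\]

\section{Approach}

\subsection{The RankedCUCB algorithm}

Let $n_t(a)$ be the number of pulls of arm $a$ before timestep $t$, and let $\hat\mu_t(a)$ be their average reward. RankedCUCB computes
\begin{align}
r_t(a)&=\Gamma_a\sqrt{\frac{3\ell_t}{2n_t(a)}},\qquad\qquad
\selfucb_t(a)=\Gamma_a\hat\mu_t(a)+r_t(a),\nonumber\\
\ucb_t(i,j)&=\min_{k\in[J]}\bigl\{\selfucb_t(i,k)+L\max\{0,\psi_j-\psi_k\}\bigr\},\label{eq:ucb}
\end{align}
with $r_t(a)=\selfucb_t(a)=\infty$ when $n_t(a)=0$. It then takes an action $A_t$ that maximizes $\sum_{a\in A}\ucb_t(a)$, breaking ties arbitrarily.

\citet{xu2022ranked} use $\ell_t=\ln T$ to define the algorithm and $\ell_t=\ln t$ to analyze it. We cover both by allowing any fixed sequence with $\ln t\le\ell_t\le\ln T$. They also describe a discount $\varepsilon_t$ on prioritization, which does not enter their regret analysis. We treat it in Section~\ref{sec:general}.

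\subsection{Counting regret in two ways}

Suppose an arm takes part in $m$ mistakes. Its confidence radii over those mistakes sum to $O(\sqrt{m\ln T})$, and the radii bound the regret from above. Each mistake also costs at least a fixed gap, which bounds the regret from below by a quantity linear in $m$. The proof consists of comparing these two bounds.

\section{Regret analysis}

Let $A^\star$ be an optimal action, and let $\Delta(A)=\obj(A^\star)-\obj(A)$ be the \emph{gap} of $A$. The cumulative regret is
\[
R_T=\mathbb{E}\sum_{t=1}^T\Delta(A_t).
\]
Let $U$ be the set of arms that belong to some suboptimal action. We assume $U\neq\emptyset$, since otherwise $R_T=0$. For $a\in U$, let $\zeta_a$ be the smallest gap of a suboptimal action containing $a$. Put $\zeta_{\min}=\min_{a\in U}\zeta_a$ and $\Delta_{\max}=\max_A\Delta(A)$.

\subsection{Convergence of estimates}

We begin with the standard concentration step \citep{auer2002finite}. Call timestep $t$ \emph{accurate} if
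\begin{equation}\label{eq:accurate}
\rho_a\le\ucb_t(a)\le\rho_a+2r_t(a)\qquad\text{for every arm }a .
\end{equation}

\begin{lemma}\label{lem:accurate}
Timestep $t$ is accurate with probability at least $1-2NJ/t^2$.
\end{lemma}

\begin{proof}
Hoeffding's inequality states that an average of $s$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2sx^2}$ \citep{hoeffding1963}. For $x=\sqrt{3\ell_t/(2s)}$ this is at most $2/t^3$. Take a union bound over the $NJ$ arms and the sample sizes $1\le s<t$. With probability at least $1-2NJ/t^2$, every arm then satisfies
\[
\rho_a\le\selfucb_t(a)\le\rho_a+2r_t(a),
\]
trivially so if it has not been pulled. In that event, the term $k=j$ of~\eqref{eq:ucb} gives the upper bound in~\eqref{eq:accurate}. By~\eqref{eq:lipschitz} and $0<\Gamma_i\le1$, every term of~\eqref{eq:ucb} is at least $\rho_{(i,j)}$, which gives the lower bound.
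\end{proof}

\subsection{Achieving no regret}

\begin{theorem}\label{thm:regret}
For every horizon $T$, RankedCUCB satisfies
\[
R_T\;\le\;24N\ln T\sum_{a\in U}\frac{\Gamma_a^2}{\zeta_a}+\Bigl(1+\frac{\pi^2}{3}\Bigr)NJ\Delta_{\max}.
\]
In particular, $R_T\le 24N^2J\ln T/\zeta_{\min}+5NJ\Delta_{\max}$, and $R_T/T\to0$.
\end{theorem}

\begin{proof}
Discard the timesteps at which some arm is pulled for the first time, and those that are not accurate. There are at most $NJ$ of the first kind. By Lemma~\ref{lem:accurate}, the expected number of the second kind is at most $\sum_t2NJ/t^2\le\pi^2NJ/3$. Each costs at most $\Delta_{\max}$, which accounts for the second term.

Let $S$ be the set of remaining timesteps at which $A_t$ is suboptimal. Let $Q=\sum_{t\in S}\Delta(A_t)$, and let $m_a$ be the number of $t\in S$ with $a\in A_t$. We bound $Q$ on every sample path.

An action has $N$ arms, and $\zeta_a\le\Delta(A_t)$ whenever $t\in S$ and $a\in A_t$. Hence
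\begin{equation}\label{eq:lower}
\sum_{a\in U}\zeta_a m_a\le NQ .
\end{equation}
In the other direction, for $t\in S$, accuracy and the choice of $A_t$ give
\begin{equation}\label{eq:optimism}
\obj(A^\star)\le\sum_{a\in A^\star}\ucb_t(a)\le\sum_{a\in A_t}\ucb_t(a)\le\obj(A_t)+2\sum_{a\in A_t}r_t(a).
\end{equation}
At the $s$th pull of $a$ within $S$ we have $n_t(a)\ge s$, because its very first pull was discarded. Summing~\eqref{eq:optimism} over $S$ therefore gives
\begin{equation}\label{eq:upper}
Q\le\sum_{a\in U}\Gamma_a\sum_{s=1}^{m_a}\sqrt{\frac{6\ln T}{s}}\le\sqrt{24\ln T}\,\sum_{a\in U}\Gamma_a\sqrt{m_a}.
\end{equation}
By Cauchy--Schwarz and~\eqref{eq:lower},
\[
Q^2\le24\ln T\Bigl(\sum_{a\in U}\frac{\Gamma_a^2}{\zeta_a}\Bigr)\Bigl(\sum_{a\in U}\zeta_am_a\Bigr)
\le\Bigl(24N\ln T\sum_{a\in U}\frac{\Gamma_a^2}{\zeta_a}\Bigr)\,Q .
\]
So $Q$ is at most the first term of the theorem.
\end{proof}

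\subsection{Dependence on the number of locations}

Theorem~\ref{thm:regret} gives~\eqref{eq:published} on every instance, with a constant that does not depend on $T$. One could also read~\eqref{eq:published} as promising a constant that depends only on the weights and gaps, and not on $N$. That statement is false.

\begin{proposition}\label{prop:false}
For every $N\ge2$ there is an instance with $J=2$, all weights equal to $1$, and all positive gaps equal to $1$, on which RankedCUCB has
\[
R_T\ge\min\Bigl\{\frac{T-1}{2},\ \frac{3}{16}(N-1)\ln T\Bigr\}\qquad\text{for all }T\ge7 .
\]
\end{proposition}

\begin{proof}[Proof sketch]
The budget allows one location to be patrolled, and only one location yields reward. Each of the others is tried $\Omega(\ln T)$ times. See Appendix~\ref{app:false} for the complete proof.
\end{proof}

At $T=N^2$ this regret is $\Omega(N\ln N)$, whereas $J\ln T/N+NJ=O(N)$. The discrepancy comes from the threshold $\tau_t=6\Gamma_i^2\ln t/(N^2\zeta_{\min}^2)$ in Appendix~B.3 of the arXiv version of \citet{xu2022ranked}. That argument needs $N$ terms of size $\sqrt{6\Gamma_i^2\ln t/\tau_t}$ to sum to at most $\zeta_{\min}$, so $N^2$ belongs in the numerator. With this change, the threshold method gives a leading term of order $N^3J\Delta_{\max}\ln T/\zeta_{\min}^2$. Ours is smaller by a factor of order $N\Delta_{\max}/\zeta_{\min}$, and in the worst case only its constant can be improved.

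\begin{proposition}\label{prop:tight}
For every $N\ge2$, every even $J\ge4$, and every sufficiently small $\zeta>0$, there is an instance with all weights equal to $1$ and $\zeta_{\min}=\zeta$ on which RankedCUCB has
\[
\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{3N^2(J-2)}{4\zeta}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
We choose effort levels so that $(J-2)/2$ disjoint actions have gap $\zeta$. The algorithm keeps exploring until the $N$ radii of each such action sum to about $\zeta$. See Appendix~\ref{app:tight} for the complete proof.
\end{proof}

\section{Generalizability to other settings}\label{sec:general}

\paragraph{Gap-free regret}
Apply Cauchy--Schwarz to~\eqref{eq:upper} using $\sum_a\Gamma_a^2\le NJ$ and $\sum_am_a\le NT$. This gives
\[
R_T\le N\sqrt{24JT\ln T}+5NJ\Delta_{\max}.
\]

\paragraph{General action sets}
The proof never uses the form of the budget constraint. Take any $D$ arms with positive weights and any family of actions with at most $K$ arms each, and use $\selfucb$ as the index. Replacing $NJ$ by $D$, and $N$ by $K$ in~\eqref{eq:lower}, gives
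\[
R_T\le24K\ln T\sum_{a\in U}\frac{\Gamma_a^2}{\zeta_a}+\Bigl(1+\frac{\pi^2}{3}\Bigr)D\Delta_{\max}.
\]

\paragraph{Discounted prioritization}
Suppose that at time $t$ the algorithm uses, on the same locations, the weights $\lambda+(1-\lambda)(1-\varepsilon_t)p_i$ with $\varepsilon_t=t^{-1/3}$, while regret is still measured by $\obj$. These weights equal $(1-\varepsilon_t)\Gamma_i+\varepsilon_t\lambda\in(0,1]$, so Lemma~\ref{lem:accurate} and~\eqref{eq:optimism} hold for the reweighted objective, with the same $A^\star$. Reweighting changes the difference in value between two actions by at most $\varepsilon_t\sum_i|p_i|\le2\varepsilon_t$. Discard also the timesteps $t<64/\zeta_{\min}^3$. Every $t\in S$ then has $2\varepsilon_t\le\Delta(A_t)/2$, so $\Delta(A_t)\le4\sum_{a\in A_t}r_t(a)$. Thus~\eqref{eq:upper} holds with $2$ in place of $\Gamma_a$, and
\[
R_T\le96N\ln T\sum_{a\in U}\frac1{\zeta_a}+\Bigl(5NJ+\frac{64}{\zeta_{\min}^{3}}\Bigr)\Delta_{\max}.
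\]

\section{Related work}

\paragraph{Combinatorial bandits}
\citet{gai2012combinatorial} and \citet{chen2016combinatorial} extend the threshold analysis of UCB1 \citep{auer2002finite} to combinatorial actions. The recent streamlined treatment of optimistic algorithms by \citet{krishnamurthy2025} also proceeds through a sampling threshold. For actions of size $K$, \citet{kveton2015tight} prove a leading term of order $K\ln T\sum_a1/\zeta_a$ with constant $534$, summing only over arms outside the optimal action, along with a matching lower bound. So the order of our upper bound is known, and the concentration and optimism steps are common to these works. What we simplify is the passage from~\eqref{eq:optimism} to the regret bound. The disjoint actions in Proposition~\ref{prop:tight} imitate the disjoint paths in the lower bound of Kveton et al.

The closest analysis is that of \citet{wang2017improving}, who also handle nonlinear rewards and probabilistically triggered arms, and who obtain the constant $48$ when there is no triggering. At each timestep they double the confidence widths and subtract a share of the gap from each, so that arms past their thresholds contribute nothing. Inequality~\eqref{eq:lower} uses the same information about gaps, but only once, after summing over time. This is why we need no thresholds, allocation function, or cases.

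\paragraph{Self-bounding arguments}
Comparing a square-root upper bound on regret with a linear lower bound is the self-bounding technique of \citet{wei2018more} and \citet{zimmert2019optimal}. It has been applied to regularized-leader algorithms for semi-bandits by \citet{zimmert2019beating}, \citet{ito2021hybrid}, and \citet{tsuchiya2023further}, the last with a gap for each arm. Summing confidence widths over only the costly rounds appears in reinforcement learning \citep{jaksch2010near,tirinzoni2021fully}, and \citet{gutowski2026} apply Cauchy--Schwarz to the rounds on which a greedy slate algorithm errs. Our proof combines these two ideas on each sample path. We are not aware of an earlier derivation of the sharp per-arm bound for combinatorial UCB in this way.

\section{Conclusion}

The logarithmic regret of RankedCUCB follows from two inequalities on the same pull counts, \eqref{eq:lower} and~\eqref{eq:upper}, joined by Cauchy--Schwarz. Removing the sampling threshold shortens the proof and also yields the correct dependence on the number of locations, in place of the published factor $1/N$. The argument applies equally to other stochastic semi-bandits with a weighted linear objective.

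\appendix
\section{Full proofs of the lower bounds}

\subsection{Notation}

Both examples have $\lambda=1$, so every weight is $1$. Both have $L=1$ and deterministic rewards, so $\selfucb_t(a)=\rho_a+r_t(a)$ and every timestep is accurate. Each has a unique optimal action $A^\star$. Fix any run of the algorithm, and let $M$ be its number of suboptimal timesteps. When $M<T$, let $t$ be the last timestep at which $A^\star$ is played. Then $t\ge T-M$, and $A^\star$ has been played $T-M-1$ times before $t$.

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

Take effort levels $0$ and $1$, and label arms by location and effort. Let $B=1$, $\mu_1(\psi)=\psi$, and $\mu_i\equiv0$ for $i\ge2$. The optimal action patrols location $1$, and every other action has gap $1$. The regret of the run is therefore $M$.

Suppose $M<(T-1)/2$. Then $T-M-1>(T-1)/2>M$ and $t>T/2\ge\sqrt T$. By~\eqref{eq:ucb}, the gain in index from patrolling location $i$ is
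\[
g_i:=\ucb_t(i,1)-\ucb_t(i,0)=\min\bigl\{1,\max\{0,\ \selfucb_t(i,1)-\selfucb_t(i,0)\}\bigr\}.
\]
Since $n_t(1,1)>M\ge n_t(1,0)$, we have $r_t(1,1)<r_t(1,0)$, and so $g_1<1$. The algorithm patrols location $1$ at time $t$, so $g_i\le g_1<1$ for every $i\ge2$. As $n_t(i,0)>(T-1)/2$ and $T\ge7$, it follows that
\[
r_t(i,1)<1+r_t(i,0)\le1+\sqrt{\frac{3\ln T}{T-1}}\le2 .
\]
Hence $n_t(i,1)>\frac38\ell_t\ge\frac3{16}\ln T$. The pulls of the arms $(i,1)$ with $i\ge2$ occur at distinct suboptimal timesteps, so $M\ge\frac3{16}(N-1)\ln T$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Put $H=(J-2)/2$. Choose positive reals $c,x_1,\dots,x_H$ that are linearly independent over $\mathbb{Q}$ and satisfy $Nx_h<c<1/2$. Let $B=Nc$, and take the $J$ effort levels
\[
0,\qquad c,\qquad c-x_h,\qquad c+(N-1)x_h\qquad(1\le h\le H).
\]
By linear independence, an action spends exactly $B$ only if it never uses level $0$ and, for each $h$, uses $c-x_h$ exactly $N-1$ times as often as $c+(N-1)x_h$. So it either uses $c$ everywhere, or, for a single $h$, uses $c+(N-1)x_h$ at one location and $c-x_h$ at the rest. Call the first action $A^\star$, and fix one action $A^h$ of the second kind for each $h$. These $H+1$ actions are pairwise disjoint.

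Choose $\delta>0$ so that distinct levels differ by at least $\delta$, and every action that spends less than $B$ spends at most $B-\delta$. For $0<\zeta<\delta/4$, set
\[
\mu_i(\psi)=\frac\psi2+\frac\zeta N\,\mathbf 1\{\psi=c\}.
\]
These values lie in $[0,1]$, and the slope between any two levels lies in $[1/4,3/4]$. Actions of the second kind have gap $\zeta$, and actions that spend less than $B$ have gap at least $\delta/2$. Thus $A^\star$ is the unique optimum and $\zeta_{\min}=\zeta$. The slope bounds also show that every term of~\eqref{eq:ucb} with $k\ne j$ is at least $\rho_{(i,j)}+\delta/4$. Therefore
\[
\ucb_t(a)\ge\rho_a+\min\{r_t(a),\delta/4\}.
\]

Now let $T\to\infty$. Since every timestep is accurate, the proof of Theorem~\ref{thm:regret} gives $M=O(\ln T)$ uniformly over runs. So $\ell_t=(1-o(1))\ln T$ and $\sum_{a\in A^\star}r_t(a)=o(1)$. At time $t$ the index of $A^\star$ is at least that of $A^h$, which gives
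\[
\sum_{a\in A^h}\min\{r_t(a),\delta/4\}\le\zeta+o(1).
\]
For large $T$ the right side is below $\delta/4$, so each minimum equals $r_t(a)$. The $HN$ arms of $A^1,\dots,A^H$ are pulled only at suboptimal timesteps, so their average count is at most $M/H$. Summing over $h$ and using the convexity of $n\mapsto n^{-1/2}$, we get
\[
HN\sqrt{\frac{3\ell_tH}{2M}}\le\sum_{h=1}^H\sum_{a\in A^h}r_t(a)\le H\bigl(\zeta+o(1)\bigr).
\]
The regret of the run is therefore at least $\zeta M\ge\bigl(\tfrac32-o(1)\bigr)HN^2\ln T/\zeta$, as claimed. \qed

\end{document}
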